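\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{indentfirst}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{fact}{\textbf{Fact}}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}

\title{\bf Optimal activation of unbranched metabolic pathways with reversible or product-inhibited kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a limited amount of enzyme should be allocated over time to bring an unbranched pathway from rest to a prescribed flux at the least cost in time and enzyme. Oyarz\'un, Ingalls, Middleton and Kalamatianos showed that the enzymes should act one at a time, in pathway order, when no reaction is affected by its product. We solve the problem for pathways of any length in which reactions may be reversible or inhibited by their own products. The rate laws must be monotone and, at and directly after each product-sensitive step, satisfy a convexity and a submodularity condition. Reversible Michaelis-Menten kinetics and all rate laws of the earlier theorem qualify.

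For each terminal state we give a necessary and sufficient condition for global optimality. It yields an optimal control in which each enzyme is used on a single time interval and the intervals begin in pathway order. Where intervals overlap, the metabolites between the active enzymes minimize a steady state enzyme cost. For the prescribed flux problem with equal enzyme weights, which includes minimum time, every solution has this form and the intervals also end in pathway order. We determine exactly when the one-at-a-time profile remains optimal, and show that under monotonicity alone the number of activations needed to reach a prescribed state optimally is unbounded.
\end{abstract}

\section{Introduction}

A cell that switches on a biosynthetic pathway has to divide a limited protein budget among its enzymes. Klipp, Heinrich and Holzh\"utter \cite{klipp} predicted by numerical optimization that the enzymes should be expressed in the order of their reactions, and Zaslaver et al.\ \cite{zaslaver} observed such an order in amino acid biosynthesis.

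Analytical explanations came from optimal control. Mass Action kinetics were treated in \cite{oik,bartl}. The most general result known to us is that of Oyarz\'un, Ingalls, Middleton and Kalamatianos \cite{oimk,oimk2}. For an unbranched pathway in which each rate is an increasing function of its substrate alone, they showed that the whole budget goes to one reaction at a time, in pathway order. Richer models have been studied by numerical optimization \cite{hijas,tsiantis} and, for periodic enzyme profiles, by small amplitude expansions \cite{lieb}.

The hypothesis that a rate does not depend on its product is a serious restriction. It excludes every reversible reaction and every enzyme that is inhibited by its product. It is also essential to the conclusion. The one-at-a-time profile first stores all the material for the pathway in the first intermediate, and a reversible reaction may reach equilibrium long before this is done. Enzymes must then work together, so the optimal control contains singular arcs. With many enzymes there are many possible sequences of such arcs, and the task is to decide which one is globally optimal.

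In this paper we settle that question for unbranched pathways whose kinetics satisfy Assumptions \ref{ass:mono} and \ref{ass:reg} below. These cover the rate laws of \cite{oimk}, reversible Mass Action and Michaelis-Menten kinetics, and the usual forms of product inhibition. The result of \cite{oimk} is extended in three directions:
(a) sequential activation is proved for this larger class, in the form of one interval of activity per enzyme, with ordered starting times;
(b) the optimal controls for a given terminal state are characterized by a rule that is sufficient as well as necessary, and that is an explicit feedback law for the standard kinetics;
(c) existence is proved, and uniqueness is established for a given terminal state, up to the scheduling of parts of the pathway that no longer interact. The unconditional uniqueness asserted in \cite[Theorem 1]{oimk} is false, as we show in Section \ref{sec:limits}.

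Several ingredients have a history. Convexity of the steady state enzyme cost in logarithmic concentrations is the basis of enzyme cost minimization \cite{noor,noorlieb}. Planqu\'e et al.\ \cite{planque} use quasi steady state optima of this cost to design an adaptive controller; here such optima emerge from a transient optimization. With two intermediates our problem is planar and can be approached by Miele's method \cite{miele}, as is done for fed-batch reactors \cite{moreno,rapaport}. Our comparison argument is of the kind used for $M$-functions \cite{rheinboldt}. The main new step is a proof, for any number of enzymes, that an optimal control never interrupts a reaction in order to run one of its neighbors.

\section{Preliminaries}\label{sec:prelim}

Controls are measurable functions, identified when they agree almost everywhere. The \emph{support} of a nonnegative control $u_i$ is the support of the measure $u_i\,dt$. Partial derivatives of a function of two variables are written $\partial_1$ and $\partial_2$.

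We use the following case of Filippov's existence theorem \cite[Chapter 9]{cesari}. Consider $\dot x=G(x)u$ with $G$ locally Lipschitz, a fixed initial state, a compact convex control set, a closed target, and free final time $t_f$. Let the cost be $\int_0^{t_f}(1+\alpha^Tu)\,dt$, with $\alpha^Tu\ge0$ on the control set. If the trajectories are uniformly bounded on bounded time intervals and some control reaches the target, then an optimal control exists.

We do not need Pontryagin's Minimum Principle. The switching functions will be obtained from a direct variation, which also handles the degenerate initial state.

\section{Problem formulation}

\subsection{General setup}

We consider the pathway
\[
x_0\ \overset{v_0}{\rightleftharpoons}\ x_1\ \overset{v_1}{\rightleftharpoons}\ \cdots\ \overset{v_{n-1}}{\rightleftharpoons}\ x_n\ \overset{v_n}{\longrightarrow},
\]
with a constant substrate level $x_0>0$. The end product is removed, so we put $x_{n+1}=0$. The dynamics are
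\begin{align}
\dot x_i=v_{i-1}-v_i\quad(1\le i\le n),\qquad v_i=w_i(x_i,x_{i+1})\,u_i\quad(0\le i\le n),\label{eq:ode}
\end{align}
and the enzyme concentrations take values in
\[
\mathcal U=\Big\{u\in\mathbb R^{n+1}:\ u_i\ge0,\ \sum_{i=0}^n u_i\le E_T\Big\}.
\]
This is the model of \cite{oimk}, except that $w_i$ may depend on $x_{i+1}$ and may take negative values.

\begin{assumption}\label{ass:mono}
Each $w_i$ is continuously differentiable on $[0,\infty)^2$, with $w_i(0,0)=0$ and $w_i(X,0)>0$ for $X>0$. Moreover $\partial_1w_i\ge0$ and $\partial_2w_i\le0$ everywhere, and $\partial_1w_i>0$ wherever $w_i>0$.
\end{assumption}

A rate law $w$ is \emph{product-sensitive} if it depends on its second argument. It is \emph{regular} if $\rho=1/w$ has the following two properties on the set $\{w>0\}$.
\begin{enumerate}[(i)]
\item \emph{Submodularity.} $\partial_1\rho(X,Y)$ is nonincreasing in $Y$, and $\partial_2\rho(X,Y)$ is nonincreasing in $X$.
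\item \emph{Convexity in logarithmic coordinates.} If $(X,Y)$ and $(X',Y')$ are in the set and $0<\theta<1$, then so is $(X^\theta X'^{1-\theta},Y^\theta Y'^{1-\theta})$, and
\[
\rho(X^\theta X'^{1-\theta},Y^\theta Y'^{1-\theta})\le\theta\rho(X,Y)+(1-\theta)\rho(X',Y'),
\]
with strict inequality if $X\ne X'$.
\end{enumerate}

\begin{assumption}\label{ass:reg}
For $0\le i\le n-1$, the rate law $w_i$ is regular whenever $w_i$ or its predecessor $w_{i-1}$ is product-sensitive.
\end{assumption}

For the kinetics of \cite{oimk}, Assumption \ref{ass:mono} holds and Assumption \ref{ass:reg} is void. Both assumptions also hold for any pathway built from the rate laws
\begin{align}
w=\frac{kX-k'Y}{1+AX+BY},\qquad\qquad w=\frac{kX^h}{K(1+BY)+X^h(1+B'Y)},\label{eq:laws}
\end{align}
where $k,K>0$, $h\ge1$ and $k',A,B,B'\ge0$. The first family contains Mass Action and Michaelis-Menten kinetics, reversible or not. The second contains Michaelis-Menten and Hill kinetics with competitive, uncompetitive, noncompetitive or mixed product inhibition. Assumption \ref{ass:mono} is checked by differentiation. For regularity, note that on $\{w>0\}$ the reciprocals are
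\begin{align}
\frac1k\Big(\frac1X+A+\frac{BY}{X}\Big)\sum_{m\ge0}\Big(\frac{k'Y}{kX}\Big)^m,\qquad
\frac1k\Big(\frac{K(1+BY)}{X^h}+1+B'Y\Big).\label{eq:series}
\end{align}
Each is a nonnegative combination of terms $X^{-\beta}Y^\gamma$ with $\beta,\gamma\ge0$. All such terms are submodular and convex in logarithmic coordinates, and a term with $\beta>0=\gamma$ is present, which gives strictness.

\subsection{Optimal control problem}

The pathway starts from $x(0)=0$. Given weights $\alpha_i\ge0$, the cost is
\[
\mathcal J=\int_0^{t_f}\big(1+\alpha^Tu(t)\big)\,dt,
\]
with $t_f$ free. Let $\mathcal D$ be the set of states $z\ge0$ at which all of $w_0,\dots,w_n$ are positive, where $z_0=x_0$ and $z_{n+1}=0$. A state $z\in\mathcal D$ is a steady state with flux $V>0$ under the enzyme levels $u_i=V/w_i$. These levels respect the budget exactly when $z$ belongs to
\[
\mathcal S=\{z\in\mathcal D:\ V\Psi(z)\le E_T\},\qquad \Psi=\sum_{i=0}^n\frac1{w_i}.
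\]
The problem posed in \cite{oimk} is the first of the following two.

\begin{problem}\label{prob:flux}
Minimize $\mathcal J$ over controls with values in $\mathcal U$ such that $x(t_f)\in\mathcal S$.
\end{problem}

\begin{problem}\label{prob:state}
Given $z\in\mathcal D$, minimize $\mathcal J$ over controls with values in $\mathcal U$ such that $x(t_f)=z$.
\end{problem}

\section{Properties of the optimal solution}

Put $c_i=\alpha_i+1/E_T$ and $r_i=c_i/w_i$. The sum $\sum_ir_i$ is a weighted enzyme cost per unit of steady state flux. Its derivative with respect to $x_i$ is
\begin{align}
g_i=\partial_2r_{i-1}(x_{i-1},x_i)+\partial_1r_i(x_i,x_{i+1}),\label{eq:g}
\end{align}
which is defined whenever $w_{i-1}$ and $w_i$ are positive. The first term is the harm that $x_i$ does to the reaction producing it. The second, which is negative, is its benefit to the reaction consuming it.

Fix $z\in\mathcal D$. The \emph{extent} and the \emph{quota} of reaction $i$ are
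\[
\xi_i(t)=\int_0^tv_i\,dt,\qquad Q_i=z_{i+1}+\dots+z_n\quad(Q_n=0).
\]
Reaction $i$ has \emph{started} if $\xi_i>0$ and is \emph{finished} if $\xi_i=Q_i$. A \emph{block} is a maximal set of consecutive unfinished reactions. At $t=0$ the only block is $\{0,\dots,n-1\}$. Distinct blocks are separated by a finished reaction and do not influence each other. Consider the following rule.
\begin{enumerate}
\item[(R1)] At almost every time, $\sum_iu_i=E_T$, $u_n=0$, and $u_i=0$ if $w_i=0$.
\item[(R2)] At every time at which reactions $i-1$ and $i$ are both unfinished $(1\le i\le n-1)$,
\[
g_i\le0\ \text{ if reaction $i-1$ has started},\qquad g_i=0\ \text{ if reaction $i$ has started}.
\]
\end{enumerate}
Fact \ref{f:forward} in the Appendix shows that net fluxes are never negative and that $g_i$ is defined whenever the rule refers to it.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:mono} and \ref{ass:reg} hold.
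\begin{enumerate}[(a)]
\item For every $z\in\mathcal D$, Problem \ref{prob:state} has a solution. A control that steers $0$ to $z$ is a solution if and only if it satisfies (R1) and (R2).
\item Solutions of Problem \ref{prob:state} differ only in how $E_T$ is divided among the blocks. In particular, exactly one solution divides $E_T$ equally among the current blocks at almost all times. For this solution the support of $u_i$, $0\le i\le n-1$, is a single interval $[a_i,b_i]$, and
\begin{align}
0=a_0<a_1<\dots<a_{n-1},\qquad a_i\le b_{i-1}\quad(1\le i\le n-1).\label{eq:on}
\end{align}
\item If $\mathcal S\ne\emptyset$, Problem \ref{prob:flux} has a solution, and every solution solves Problem \ref{prob:state} for its own terminal state. Suppose in addition that
\begin{align}
\alpha_{i-1}=\alpha_i\quad\text{whenever $w_{i-1}$ is product-sensitive}\quad(1\le i\le n-1).\label{eq:weights}
\end{align}
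Then every solution of Problem \ref{prob:flux} has only one block at each time $t<t_f$. It is the control described in (b), so it is determined by its terminal state, and
\begin{align}
b_0\le b_1\le\dots\le b_{n-1}=t_f.\label{eq:off}
\end{align}
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:main}.

Condition \eqref{eq:weights} holds for the minimum time problem $\alpha=0$, and it holds for every $\alpha$ in the setting of \cite{oimk}. Under this condition the active enzymes of a solution of Problem \ref{prob:flux} form a window $u_j,\dots,u_k$ whose two ends move only downstream. There are therefore at most $2n-1$ phases. Inside the window $g_{j+1}=\dots=g_k=0$. By convexity, this says that $x_{j+1},\dots,x_k$ minimize $r_j+\dots+r_k$ for the current values of $x_j$ and $x_{k+1}$. The fastest transient thus passes through the cost-optimal steady state profiles of successive segments of the pathway, although the fluxes in a segment are not equal. The target enters the rule only through the quotas, which tell each enzyme when to stop.

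The profile of \cite{oimk} is the case of a window of length one. We call a control \emph{one-at-a-time} if it gives $E_T$ to reactions $0,1,\dots,n-1$ in turn, once each.

\begin{corollary}\label{cor:bang}
Under Assumptions \ref{ass:mono} and \ref{ass:reg}, a one-at-a-time control solves Problem \ref{prob:state} if and only if, for $1\le i\le n-1$,
\begin{align}
w_{i-1}(z_{i-1},Q_{i-1})>0\quad\text{and}\quad\partial_2r_{i-1}(z_{i-1},Q_{i-1})+\partial_1r_i(Q_{i-1},0)\le0.\label{eq:bang}
\end{align}
In that case it is the only solution.
\end{corollary}

Without product-sensitive reactions \eqref{eq:bang} always holds, and we recover the switching structure of \cite[Theorem 1]{oimk}. For the standard rate laws the levels of overlapping enzymes are obtained from a tridiagonal linear system.

\begin{corollary}\label{cor:feedback}
Suppose that $w_0,\dots,w_{n-1}$ are of the forms \eqref{eq:laws} and that $w_n$ satisfies Assumption \ref{ass:mono}. Then the control of Theorem \ref{thm:main}(b) is piecewise continuous, with $u_i>0$ on $(a_i,b_i)$. If $j,\dots,k$ are the started reactions of a block, their fluxes are the unique solution of
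\begin{align}
\sum_{m=\max(l-1,1)}^{l+1}\frac{\partial g_l}{\partial x_m}\,(v_{m-1}-v_m)=0\quad(j<l\le k),\qquad v_{j-1}=v_{k+1}=0,\label{eq:tri}
\end{align}
for which $\sum_{l=j}^kv_l/w_l$ equals the share of the block.
\end{corollary}

Both corollaries are proved in Appendix \ref{app:cor}.

As an illustration, take $w_i=x_i-x_{i+1}$, $x_0=E_T=1$, $\alpha=0$ and $V=(n+1)^{-2}$. Since $\sum_iw_i=1$, the set $\mathcal S$ consists of the single state $z_i=1-i/(n+1)$. Here $Q_0=n/2$, while $x_1$ can never reach $1$. For $n\ge2$, therefore, a one-at-a-time control cannot even reach the target.

In this example $g_i=w_{i-1}^{-2}-w_i^{-2}$. Consider the trajectory with phases $m=1,\dots,n$, where in phase $m$ we have $x_i=1-id$ for $i\le m$ and $x_i=0$ for $i>m$, and $d$ falls from $1/m$ to $1/(m+1)$. Then $w_0=\dots=w_{m-1}=d\ge w_m$, so (R2) holds. The enzyme levels are $u_l=-(\dot d/d)\sum_{i=l+1}^mi$, and (R1) fixes $\dot d/d$. The unique optimal control and the minimum time are therefore given by
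\[
u_l=\frac{3\,[m(m+1)-l(l+1)]}{m(m+1)(2m+1)}\quad(0\le l<m)\quad\text{in phase $m$},
\]
\[
t_f=\sum_{m=1}^n\frac{m(m+1)(2m+1)}6\,\ln\Big(1+\frac1m\Big).
\]
The enzymes are switched on in pathway order, and none is switched off before $t_f$.

\section{About the limits of the theorem}\label{sec:limits}

We give three examples, each with $n=2$ and $x_0=E_T=1$.

\subsection{Monotonicity alone is not enough}

Let $\alpha=0$, $w_0=X/(1+Y)$ and $w_2=X$. Put
\[
\chi(Y)=4+2\sin Y,\qquad \kappa=e^{\chi}(1-\chi^{-2}),\qquad L=\max|\kappa'|,
\]
and define $w_1$ by $1/w_1=1/X+\kappa(Y)e^{-X}+LY$. Assumption \ref{ass:mono} holds. We claim that for $z=(4,M)$ with $M$ large, every solution of Problem \ref{prob:state} has an enzyme whose support has at least a constant times $\sqrt M$ components. We use Facts \ref{f:forward}--\ref{f:overlap} of the Appendix, which require only Assumption \ref{ass:mono}.

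A solution exists and has $\xi_1=x_2$ and $\xi_0=x_1+x_2$. Its cost is
\[
12+\frac{LM^2}2+\int\Big(1+x_1+\frac1{x_1}+\kappa(x_2)e^{-x_1}\Big)dx_2 .
\]
Comparison with the trajectory that raises $x_1$ to $4$ and then holds it there gives $\int x_1\,dx_2\le \Lambda M$, where $\Lambda=6+\max\kappa$.

Suppose that the supports of $u_0$ and $u_1$ have at most $N$ components each. Their endpoints cut $[0,t_f]$ into at most $4N+1$ intervals. On an interval contained in both supports, Fact \ref{f:overlap} gives
\[
g_1=1-x_1^{-2}-\kappa(x_2)e^{-x_1}=0,
\]
that is, $x_1=\chi(x_2)$. Since $\xi_0=x_2+\chi(x_2)$ cannot decrease, $x_2$ gains at most $2\pi$ there. On an interval where only $u_1$ acts, $x_1$ falls as fast as $x_2$ rises, so a gain of $\ell$ implies $\ell^2/2\le\Lambda M$. Hence $M\le(4N+1)\max\{2\pi,\sqrt{2\Lambda M}\}$, which proves the claim.

\subsection{Unequal weights can change the order of switching off}

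In the reversible Mass Action example above, take $n=2$ and $\alpha_0>\alpha_1$. The target is still $z=(2/3,1/3)$, and $g_1(z)=9(c_0-c_1)>0$. If $b_0=b_1$, then (R2) gives $g_1(z)=0$. If $b_0<b_1$, then Facts \ref{f:depart}(ii) and \ref{f:nobad} give $g_1(z)\le0$. Thus $b_1<b_0$, and \eqref{eq:weights} cannot be omitted from Theorem \ref{thm:main}(c).

\subsection{The terminal state need not be unique}

Let $\alpha=0$, $w_0=w_1=X$ and $V=1/3$, and write $w_2=1/\rho(X)$. By Corollary \ref{cor:bang}, the least cost of reaching $z$ is
\[
F(z)=z_1+z_2+\ln(1+z_2/z_1),
\]
which has positive partial derivatives for $z_1\ge1$. Define $\hat y>2$ by $F(1,\hat y)=5$, and define $\zeta(y)\ge1$ on $[0,\hat y]$ by $F(\zeta(y),y)=5$. Then $\zeta'<0$.

Choose a smooth function $\rho>1$ with $\rho'<0$, such that $\rho(y)=1/y$ near $0$ and $\rho\ge2-1/\zeta$ on $(0,\hat y]$, with equality on $[1,2]$. These kinetics satisfy the assumptions of \cite{oimk}, and $\mathcal S=\{z\in\mathcal D:1/z_1\le2-\rho(z_2)\}$. On $\mathcal S$ we have $z_1>1$, and $z_1\ge\zeta(z_2)$ if $z_2\le\hat y$. So $F\ge5$ on $\mathcal S$, with equality at $(\zeta(y),y)$ for all $y\in[1,2]$. Problem \ref{prob:flux} has a continuum of solutions. This is why our uniqueness statements fix the terminal state.

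\section{Concluding remarks}

For unbranched pathways with the standard reversible or product-inhibited rate laws, the order in which enzymes are switched on remains the order of the pathway. What is lost is the exclusive use of one enzyme at a time. It is replaced by a rule that keeps the active segment at its steady state cost optimum.

Theorem \ref{thm:main} reduces Problem \ref{prob:flux} to the finite-dimensional choice of a terminal state, for which we give no formula. The proof relies on each reaction interacting only with its two neighbors. It does not cover branch points, allosteric feedback from distant metabolites, or delays in enzyme synthesis.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout, terms involving $\xi_{-1}$ are omitted and conditions on it are void. Sections \ref{sec:paths} and \ref{sec:var} use only Assumption \ref{ass:mono}.

\subsection{Reduction to monotone paths}\label{sec:paths}

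\begin{fact}\label{f:forward}
Under any control, $x\ge0$ and $w_i\ge0$ for all $i$ at all times. Once $w_i$ is positive it stays positive, and $w_0$ is always positive. If $\xi_{i-1}(t)>0$, then $w_0,\dots,w_i$ are positive at time $t$.
\end{fact}

\begin{proof}
We have $w_i(0,Y)\le0\le w_i(X,0)$, so the nonnegative orthant is invariant. Along a trajectory,
\[
\dot w_i=\partial_1w_i\,(u_{i-1}w_{i-1}-u_iw_i)+\partial_2w_i\,(u_iw_i-u_{i+1}w_{i+1}),
\]
without the first term for $i=0$ and without the second for $i=n$. This is a linear system in $(w_0,\dots,w_n)$ with locally bounded coefficients and nonnegative off-diagonal entries. Initially $w_0>0$ and the other components vanish. Hence all components remain nonnegative, and a positive component remains positive. Also $\sum_{i=1}^nx_i\le w_0(x_0,0)E_Tt$, so trajectories exist for all time and are uniformly bounded on bounded intervals.

Since $x_l=\xi_{l-1}-\xi_l$, we have $\xi_0\ge\xi_1\ge\dots\ge\xi_n$. If $\xi_l(t)>0$, then $w_l$ was positive at some earlier time and is still positive. If $\xi_{i-1}(t)>0=\xi_i(t)$, then $x_i>0=x_{i+1}$, and again $w_i>0$.
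\end{proof}

A \emph{path} is a Lipschitz map $\xi:[0,T]\to\mathbb R^{n+1}$ with $\xi(0)=0$ and nondecreasing components, such that $x_i:=\xi_{i-1}-\xi_i\ge0$, such that $w_i>0$ almost everywhere on $\{\dot\xi_i>0\}$, and such that
\[
C(\xi)=\sum_{i=0}^n\int r_i(x_i,x_{i+1})\,d\xi_i<\infty .
\]
The extents of a control form a path, and
\[
\mathcal J\ge\sum_ic_i\int u_i\,dt\ge C(\xi).
\]
Equality holds throughout if and only if, almost everywhere, $\sum_iu_i=E_T$ and $u_i=0$ where $w_i=0$.

Conversely, given a path, put $U_i(t)=\int_0^td\xi_i/w_i$ and $\tau=\sum_iU_i/E_T$. Both $U$ and $\xi$ are Lipschitz functions of $\tau$. In the time $\tau$, the control $dU/d\tau$ generates $\xi$ and has $\mathcal J=C(\xi)$. So minimizing $\mathcal J$ is the same as minimizing $C$, and Fact \ref{f:forward} applies to paths. A path is \emph{optimal} if it minimizes $C$ among paths with the same terminal state $z\in\mathcal D$.

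\begin{fact}\label{f:exist}
Problem \ref{prob:state} has a solution, and so does Problem \ref{prob:flux} if $\mathcal S\ne\emptyset$. Every optimal path has $\xi_n\equiv0$, and hence $\xi_i(T)=Q_i$.
\end{fact}

\begin{proof}
To reach $z\in\mathcal D$, raise $x_m$ from $0$ to $z_m$ for $m=1,\dots,n$ in turn, by running reactions $0,\dots,m-1$ at equal rates. Each reaction in use has $w_i\ge w_i(z_i,z_{i+1})>0$, so this is a path. The set $\mathcal S$ is closed, because $w_i\ge V/E_T$ on it. Filippov's theorem now gives existence.

Suppose that $\delta=\xi_n(T)>0$, and replace each $\xi_i$ by $\max(\xi_i-\delta,0)$. The terminal state is unchanged. No concentration increases, and $x_i$ is unchanged whenever $\xi_i\ge\delta$. So whenever reaction $i$ runs in the new path, it has the same substrate level as before and no more product, and $r_i$ is no larger. The cost of the first $\delta$ units of each reaction is saved, which contradicts optimality.
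\end{proof}

In particular, every solution satisfies (R1).

We shall often use the following operation. Suppose that $\xi_i$ is constant on $[s,t]$. On this interval the reactions $l<i$ and the reactions $l>i$ do not affect each other's rates. The \emph{upstream-first version} of the path performs the motion of the former at double speed in the first half of $[s,t]$, and the motion of the latter in the second half. The \emph{downstream-first version} does the opposite. Both are paths with the same cost and terminal state as the original.

\subsection{Switching functions and overlaps}\label{sec:var}

Let $\xi$ be an optimal path. For $0\le i\le n-1$, let $\Sigma_i$ be the support of $d\xi_i$, and put $a_i=\min\Sigma_i$ and $b_i=\max\Sigma_i$. Since $\xi_i$ is continuous, $\Sigma_i$ has no isolated points. By Fact \ref{f:forward}, $g_i$ is defined and continuous on $(a_{i-1},T]$.

\begin{fact}\label{f:var}
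Let $0\le i\le n-1$. Suppose that $\xi_i(s)>0$, or else that $i\ge1$, $\xi_{i-1}(s)>0$ and $\xi_{i+1}(t)=0$. Define $\phi_i$ on $[s,t]$, up to a constant, by
\[
d\phi_i=g_i\,d\xi_{i-1}-g_{i+1}\,d\xi_{i+1},
\]
omitting the last term if $\xi_{i+1}$ is constant. Then every point of $\Sigma_i\cap(s,t)$ minimizes $\phi_i$ on $[s,t]$.
\end{fact}

\begin{proof}
On $[s,t]$ the rates $w_{i-1}$ and $w_i$ are bounded away from zero. In the first case so is $w_{i+1}$, and in the second case reaction $i+1$ is not used.

Let $\mu$ be the normalized restriction of $d\xi_i$ to a small neighborhood of a point $\sigma\in\Sigma_i\cap(s,t)$. Let $\nu$ be the uniform probability measure on a small neighborhood of any point $\tau\in(s,t)$. Define $\psi$, vanishing outside $(s,t)$, by $d\psi=d\nu-d\mu$. For small $\varepsilon>0$, replacing $\xi_i$ by $\xi_i+\varepsilon\psi$ gives a path with the same terminal state. It changes $x_i$ by $-\varepsilon\psi$ (if $i\ge1$) and $x_{i+1}$ by $\varepsilon\psi$. The derivative of $C$ at $\varepsilon=0$ is
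\[
\int r_i\,d\psi+\int\psi\,\big[-\partial_2r_{i-1}\,d\xi_{i-1}+(\partial_2r_i-\partial_1r_i)\,d\xi_i+\partial_1r_{i+1}\,d\xi_{i+1}\big].
\]
Integrate the first term by parts, using
\[
dr_i=\partial_1r_i\,(d\xi_{i-1}-d\xi_i)+\partial_2r_i\,(d\xi_i-d\xi_{i+1}).
\]
(For $i=0$, the terms with $r_{-1}$ and $\partial_1r_0$ are absent from both formulas.) The derivative becomes
\[
-\int\psi\,d\phi_i=\int\phi_i\,d\nu-\int\phi_i\,d\mu,
\]
and it must be nonnegative. Shrinking the two neighborhoods gives $\phi_i(\tau)\ge\phi_i(\sigma)$.
\end{proof}

A \emph{pause} of reaction $i$ is a component of $[a_i,b_i]\setminus\Sigma_i$. It is \emph{bad} if $\xi_{i-1}$ or $\xi_{i+1}$ is not constant on it. An open time interval is \emph{clean} if it contains the closure of no bad pause of any reaction. Subintervals of clean intervals are clean.

Reaction $l$ \emph{moves} in an open interval $I$ if $\xi_l$ is not constant on $I$. Its \emph{span} $I_l$ is then the interior of the convex hull of $\Sigma_l\cap I$; otherwise $I_l=\emptyset$. The endpoints of the spans cut $I$ into finitely many open \emph{phases}. On a phase, each reaction is either \emph{running}, meaning that the phase lies in its span, or has constant extent. As $\Sigma_l$ has no isolated points, every point of $I_l\setminus\Sigma_l$ lies in a pause of reaction $l$ whose closure is contained in $I_l$.

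\begin{fact}\label{f:overlap}
If $I$ is clean, then $g_l=0$ on $I_{l-1}\cap I_l$ for $1\le l\le n-1$.
\end{fact}

\begin{proof}
Put $O=I_{l-1}\cap I_l$. Since $I$ is clean, a pause of either reaction that meets $O$ is contained in a pause of the other. So the two reactions have the same support in $O$, and the rest of $O$ consists of common pauses with endpoints in $O$. On such a pause $\xi_{l-2},\dots,\xi_{l+1}$ are constant, and therefore so is $g_l$. It thus suffices to show that $g_l=0$ on $\Sigma_l\cap O$. By continuity and the absence of isolated points, we may work inside one phase.

Let $j$ be least such that reactions $j,\dots,l$ are all running in this phase. They have a common support $\Sigma$ there. By Fact \ref{f:var}, each $\phi_m$ with $j\le m<l$ is constant on $\Sigma$. Its derivative therefore vanishes almost everywhere on $\Sigma$, that is,
\[
g_m\dot\xi_{m-1}=g_{m+1}\dot\xi_{m+1}\quad\text{a.e. on }\Sigma\qquad(j\le m<l).
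\]
For $m=j$ the left side is zero. Hence the measure $g_{j+1}\,d\xi_{j+1}$ vanishes on the phase, and $g_{j+1}=0$ on $\Sigma$ by continuity. Repeating this for $m=j+1,\dots,l-1$ gives $g_l=0$ on $\Sigma$.
\end{proof}

\subsection{There are no bad pauses}

From now on Assumption \ref{ass:reg} is in force. The submodularity property then holds for all of $r_0,\dots,r_{n-1}$, since it is trivial for a rate law that is not product-sensitive. Thus $g_i$ is nonincreasing in $x_{i-1}$ and in $x_{i+1}$ for $1\le i\le n-1$.

\begin{fact}\label{f:compare}
Let $1\le p\le q\le n-1$, and let $x,y$ be states at which $w_{p-1},\dots,w_q$ are positive. Suppose that
\[
x_l>y_l\quad(p\le l\le q),\qquad x_{p-1}\le y_{p-1},\qquad x_{q+1}\le y_{q+1}.
\]
Then it is impossible that $g_l(x)\le0\le g_l(y)$ for all $p\le l\le q$.
\end{fact}

\begin{proof}
Suppose that these inequalities hold. As $\partial_1r_l<0$, the inequality $g_l(y)\ge0$ forces $w_{l-1}$ to be product-sensitive. So $w_{p-1},\dots,w_q$ are regular.

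Raise $x_{p-1}$ to $y_{p-1}$ and $x_{q+1}$ to $y_{q+1}$. The rate $w_{p-1}$ does not decrease, and $w_q(x_q,y_{q+1})\ge w_q(y_q,y_{q+1})>0$. By submodularity we still have $g_l(x)\le0$ for $p\le l\le q$. Let $f(\theta)$ be the value of $r_{p-1}+\dots+r_q$ at the state with coordinates $x_l^\theta y_l^{1-\theta}$; note that $y_l>0$ for $p\le l\le q$. By regularity $f$ is strictly convex on $[0,1]$. However,
\[
f'(0)=\sum_{l=p}^qg_l(y)\,y_l\ln\frac{x_l}{y_l}\ \ge\ 0\ \ge\ \sum_{l=p}^qg_l(x)\,x_l\ln\frac{x_l}{y_l}=f'(1),
\]
which is a contradiction.
\end{proof}

\begin{fact}\label{f:cross}
Let $I$ be clean, and let $\sigma<\tau$ lie in the closure of $I_l$.
\begin{enumerate}[(i)]
\item Suppose that $l\le n-2$, that $\xi_l(\sigma)>0$, and that $\xi_{l+1},\xi_{l+2}$ are constant on $[\sigma,\tau]$. If $g_{l+1}(\sigma)\ge0$, then $g_{l+1}(\tau)\ge0$. The inequality is strict if $g_{l+1}(\sigma)>0$ or $\xi_l(\tau)>\xi_l(\sigma)$.
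\item Suppose that $l\ge1$, that $\xi_{l-1}(\sigma)>0$, and that $\xi_{l-1},\xi_{l-2}$ are constant on $[\sigma,\tau]$. If $g_l(\sigma)\le0$, then $g_l(\tau)\le0$. The inequality is strict if $g_l(\sigma)<0$ or $\xi_l(\tau)>\xi_l(\sigma)$.
\end{enumerate}
\end{fact}

\begin{proof}
By subdividing, we may assume that $(\sigma,\tau)$ lies in one phase. If $\xi_l$ is constant on it, then so are $\xi_{l-1}$ and $\xi_{l+1}$, because $I$ is clean. The function $g_{l+1}$ in (i), or $g_l$ in (ii), is then constant. So assume that $\xi_l(\tau)>\xi_l(\sigma)$.

(i) Let $j$ be least such that reactions $j,\dots,l$ are running. From $\sigma$ to $\tau$, the level $x_{l+1}$ rises strictly, $x_{l+2}$ is constant, and $x_j$ does not rise. Let $p$ be least such that $x_m(\tau)>x_m(\sigma)$ for all $p\le m\le l+1$. Then $p>j$. By Fact \ref{f:overlap} and continuity, $g_m=0$ at both times for $p\le m\le l$. Fact \ref{f:compare} with $x=x(\tau)$, $y=x(\sigma)$ and $q=l+1$ gives $g_{l+1}(\tau)>0$.

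(ii) Let $k\le n-1$ be greatest such that reactions $l,\dots,k$ are running. Now $x_l$ falls strictly, $x_{l-1}$ is constant, and $x_{k+1}$ does not fall. Let $q$ be greatest such that $x_m(\sigma)>x_m(\tau)$ for all $l\le m\le q$. Then $q\le k$. Since $\xi_{q-1}(\sigma)\ge x_q(\sigma)>0$, the rates $w_0,\dots,w_q$ are positive on $[\sigma,\tau]$, and $g_m=0$ at both times for $l<m\le q$. Fact \ref{f:compare} with $x=x(\sigma)$, $y=x(\tau)$ and $p=l$ gives $g_l(\tau)<0$.
\end{proof}

\begin{fact}\label{f:depart}
Let $s\in\Sigma_i$ with $\xi_i(s)>0$, and let $\xi_i$ be constant on $[s,t]$. Suppose that $(s,t)$ is clean for the path and for its upstream-first version. Put $\bar t=(s+t)/2$.
\begin{enumerate}[(i)]
\item If reaction $i-1$ moves in $(s,t)$, then in the downstream-first version $g_i>0$ on the span of reaction $i-1$ in $(\bar t,t)$.
\item If reaction $i-1$ does not move in $(s,t)$, then $g_{i+1}<0$ on the span of reaction $i+1$ in $(s,t)$.
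\end{enumerate}
\end{fact}

\begin{proof}
Fact \ref{f:var}, applied on $[s-\varepsilon,t]$, shows that $\phi_i\ge\phi_i(s)$ on $[s,t]$, for the path and for its versions.

(i) In the upstream-first version, $d\phi_i=g_i\,d\xi_{i-1}$ on $(s,\bar t)$. Let $\sigma$ be the left end of the span of reaction $i-1$ in this interval. Then $g_i(\sigma)\ge0$, since otherwise $\phi_i$ would fall below $\phi_i(s)$ just after $\sigma$. By Fact \ref{f:cross}(i), $g_i>0$ on the whole span. The downstream-first version performs the same upstream motion on $(\bar t,t)$. At corresponding times it has the same $x_{i-1}$ and $x_i$, and a value of $x_{i+1}$ that is no larger. By submodularity, $g_i$ is no smaller.

(ii) Here $d\phi_i=-g_{i+1}\,d\xi_{i+1}$. In the same way $g_{i+1}\le0$ at the left end of the span of reaction $i+1$, and Fact \ref{f:cross}(ii) applies.
\end{proof}

\begin{fact}\label{f:nobad}
An optimal path has no bad pause. Hence every interval is clean.
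\end{fact}

\begin{proof}
Suppose otherwise. Among all optimal paths to $z$ and all their bad pauses, choose a pause $(s,t)$, of reaction $i$ say, in which the number of moving reactions is least.

The interval $(s,t)$ is clean for the path and for both its versions. Indeed, these paths are optimal, and the same reactions move in $(s,t)$ in all three. If a pause of reaction $l$ has its closure in $(s,t)$, then reaction $l$ moves in $(s,t)$ but not in that pause. Strictly fewer reactions move in that pause, so it is not bad.

We have $s,t\in\Sigma_i$ and $a_i<s<t<b_i$. By Fact \ref{f:var}, $t$ minimizes $\phi_i$ on $[s,t]$ in all three paths. If reaction $i-1$ moves in $(s,t)$, Fact \ref{f:depart}(i) gives
\[
\phi_i(t)-\phi_i(\bar t)=\int_{\bar t}^tg_i\,d\xi_{i-1}>0
\]
in the downstream-first version, a contradiction. So reaction $i-1$ does not move, and reaction $i+1$ does. Then Fact \ref{f:depart}(ii) gives $\phi_i(t)>\phi_i(s)$, again a contradiction.
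\end{proof}

\subsection{Necessity of the rule}

Facts \ref{f:overlap} and \ref{f:nobad}, with $I=(0,T)$, show that every optimal path satisfies
\begin{align}
g_i=0\quad\text{on }(a_{i-1},b_{i-1})\cap(a_i,b_i).\label{eq:sing}
\end{align}
This is the second condition in (R2).

Next we show that $a_0<a_1<\dots<a_{n-1}$. Weak inequalities follow from $\xi_{i-1}\ge\xi_i$. Suppose that $i$ is least with $a_{i-1}=a_i$. At this time $x_i=0$, and $w_{i-1}>0$ by Fact \ref{f:forward}. By \eqref{eq:sing}, $g_i=0$ just afterwards, so $w_{i-1}$ is product-sensitive and $w_i$ is regular. Convexity makes $X\,\partial_1r_i(X,0)$ nondecreasing in $X$. With submodularity this gives
\[
\partial_1r_i(x_i,x_{i+1})\le\partial_1r_i(x_i,0)\le\frac{\partial_1r_i(1,0)}{x_i}\qquad(0<x_i\le1).
\]
The right side tends to $-\infty$ as $t\downarrow a_i$, while $\partial_2r_{i-1}$ stays bounded. This contradicts $g_i=0$.

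For the first condition in (R2), it remains to consider $a_{i-1}<t\le a_i$ with $t<b_{i-1}$. Suppose that $g_i(t)>0$. Since $\xi_i=\xi_{i+1}=0$ on $[t,a_i]$, Fact \ref{f:cross}(i) gives $g_i>0$ on $[t,\min(a_i,b_{i-1})]$. If $a_i<b_{i-1}$, this contradicts \eqref{eq:sing} and the continuity of $g_i$ at $a_i$. If $a_i\ge b_{i-1}$, then
\[
\phi_i(a_i)-\phi_i(t)=\int_t^{b_{i-1}}g_i\,d\xi_{i-1}>0 .
\]
This contradicts Fact \ref{f:var} on $[t,a_i+\varepsilon]$, which applies because $\xi_{i+1}(a_i+\varepsilon)=0$ for small $\varepsilon$. Thus every optimal path satisfies (R2).

\subsection{Sufficiency and uniqueness}

Call a path to $z$ \emph{compliant} if $\xi_n\equiv0$ and (R2) holds. We have shown that optimal paths are compliant.

\begin{fact}\label{f:graph}
Let $\xi$ and $\eta$ be points on compliant paths, at both of which $\{j,\dots,k\}$ is a block. If $\xi_j=\eta_j$, then $\xi_l=\eta_l$ for $j\le l\le k$.
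\end{fact}

\begin{proof}
Let $x$ and $y$ be the corresponding states. The reactions adjacent to the block are finished, so $x_j=y_j$ and $\sum_{l=j+1}^{k+1}(x_l-y_l)=0$. It suffices to show that every term of this sum vanishes.

Otherwise let $p$ be the first index in the sum with $x_p\ne y_p$. By symmetry, assume that $x_p>y_p$. Let $q\le k+1$ be greatest such that $x_l>y_l$ for all $p\le l\le q$. As the sum is zero, $y_m>x_m$ for some $m$ with $q<m\le k+1$. Hence $q\le k$ and $\eta_q\ge\eta_{m-1}\ge y_m>0$. By (R2), $g_l(y)=0$ for $p\le l\le q$. Also $\xi_{q-1}\ge x_q>0$, so (R2) gives $g_l(x)\le0$ for these $l$. The rates $w_{p-1},\dots,w_q$ are positive at both states by Fact \ref{f:forward}. This contradicts Fact \ref{f:compare}.
\end{proof}

Suppose that two compliant paths have, possibly at different times, the same block $\{j,\dots,k\}$ with the same extents. Follow the first path until the time $b$ at which a reaction of this block first finishes. By Fact \ref{f:graph}, the extents of the block are functions of $\xi_j$ before time $b$. Moreover $\xi_j(t)<\xi_j(b)$ for $t<b$, since otherwise the whole block would be at rest on $[t,b]$. The block therefore traces a graph over a half-open interval of values of $\xi_j$, and a reaction finishes at its limit point.

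The same holds for the second path, and the two graphs agree wherever both are defined. Neither interval can be shorter than the other. If it were, the path with the longer interval would by continuity pass through the limit point of the shorter graph, and a reaction would finish there. So both paths trace the same curve for this block, and what remains of the block splits into the same smaller blocks with the same extents. The cost incurred by reactions $j,\dots,k$ is a line integral along this curve, so it is the same for both paths.

Start from the block $\{0,\dots,n-1\}$ at $\xi=0$ and use induction on the size of a block. It follows that all compliant paths trace the same finite family of curves and have the same cost. Since an optimal path exists and is compliant, every compliant path is optimal. A control satisfying (R1) has $\mathcal J=C$, so part (a) is proved.

For part (b), parametrize the curve of each block by the enzyme consumed along it, $\sum_l\int d\xi_l/w_l$. Under (R1), this parameter advances at a rate equal to the share of $E_T$ given to the block. The shares therefore determine the trajectory, and with it the control. Conversely, traversing the curves with equal shares gives a compliant path, because the conditions (R2) for a block involve only its own extents and those of finished reactions. So there is exactly one solution with equal shares, and for it the support of $u_i$ is $\Sigma_i$.

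Suppose that reaction $l$ has a pause in this solution. Choose an open subinterval of the pause that contains none of the times $a_i,b_i$. The started reactions in the block of $l$ are consecutive, so by Fact \ref{f:nobad} none of them moves in this subinterval. Neither do the reactions that have not started. By (R1) the block receives no enzyme, although its share is positive. This contradiction shows that $\Sigma_l=[a_l,b_l]$. Likewise, $a_0>0$ would leave the initial block without enzyme on $(0,a_0)$, and $b_{i-1}<a_i$ would leave the block beginning with reaction $i$ without enzyme on $(b_{i-1},a_i)$. This proves \eqref{eq:on} and part (b).

\subsection{The order of switching off}

The first assertion of part (c) follows from Fact \ref{f:exist} and the inclusion $\mathcal S\subseteq\mathcal D$. Under \eqref{eq:weights}, formula \eqref{eq:g} becomes
\begin{align}
g_l=c_l\,\frac{\partial\Psi}{\partial x_l}\qquad(1\le l\le n-1).\label{eq:psi}
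\end{align}

Take a solution of Problem \ref{prob:flux}, and suppose that $b_i<b_{i-1}$ for some $i$. Choose the least such $i$, so that $b_0\le\dots\le b_{i-1}$. Pass to the downstream-first version on $[b_i,t_f]$. It has the same cost and terminal state, and the order of $b_0,\dots,b_{i-1}$ is preserved. Let $T$ be the time at which reaction $i-1$ finishes in this version, and let $j$ be least with $b_j=T$. Nothing moves after $T$.

For small $\delta>0$, reactions $j,\dots,i-1$ are running on $(T-\delta,T)$ and all others are finished. On this interval:
\begin{itemize}
\item $g_l=0$ for $j<l<i$, by \eqref{eq:sing};
\item $g_i>0$, by Fact \ref{f:depart}(i);
\item $g_j<0$ if $j\ge1$, by Fact \ref{f:depart}(ii) applied to reaction $j-1$ on $[b_{j-1},T]$.
\end{itemize}
Only $x_j,\dots,x_i$ can change, with $\dot x_i=\dot\xi_{i-1}\ge0$ and $\dot x_j\le0$; if $j=0$, then $x_j$ is constant. All rates are positive, because $\xi_{n-1}>0$. By \eqref{eq:psi}, $\Psi$ is nondecreasing on $(T-\delta,T)$. The path is thus already in $\mathcal S$ at time $T-\delta/2$, and stopping there is strictly cheaper. This contradiction proves \eqref{eq:off}.

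By \eqref{eq:off}, the unfinished reactions always form one block. The solution is therefore the one described in part (b). \hfill$\Box$

\section{Proofs of the corollaries}\label{app:cor}

\subsection*{Corollary \ref{cor:bang}}

Along a one-at-a-time trajectory to $z$, reaction $i-1$ runs with $x_{i+1}=0$ and stops when $(x_{i-1},x_i)=(z_{i-1},Q_{i-1})$. If the control is optimal, \eqref{eq:bang} follows from Fact \ref{f:forward}, (R2) and continuity.

Conversely, assume \eqref{eq:bang}. During the run of reaction $i-1$, the rate $w_{i-1}$ is at least its final value. This value is positive, by \eqref{eq:bang} for $i\le n-1$ and because $z\in\mathcal D$ for $i=n$. So the trajectory is a path. For $i\le n-1$, apply Fact \ref{f:compare} with $p=q=i$, taking for $x$ the state at the end of the run and for $y$ an earlier state of the run with $y_i>0$. It gives $g_i(y)<0$. All other instances of (R2) are void, so the control is optimal. There is only one block at each time, and uniqueness follows from Theorem \ref{thm:main}(b). \hfill$\Box$

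\subsection*{Corollary \ref{cor:feedback}}

Consider the interval between two consecutive times among the $a_i,b_i$, and a block whose started reactions there are $j,\dots,k$. Differentiating $g_l=0$ shows that \eqref{eq:tri} holds almost everywhere. The case $j=k$ is trivial, so let $j<k$.

Put $H_{lm}=\partial g_l/\partial x_m$. Its off-diagonal entries are nonpositive. By \eqref{eq:series}, the Hessian of $r_j+\dots+r_k$ in the variables $\ln x_{j+1},\dots,\ln x_k$ is positive definite. At a critical point this Hessian is congruent to $(H_{lm})_{j<l,m\le k}$, so the latter is positive definite too. This holds on the closed time interval, since $w_j,\dots,w_k$ are positive on it.

Let $v$ be any nonzero solution of \eqref{eq:tri}. Put $d_m=v_{m-1}-v_m$ for $j\le m\le k+1$, except that $d_0=0$ if $j=0$. Let $p,\dots,q$ be a maximal run of indices on which $d$ has one strict sign. If $j<p$ and $q\le k$, then
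\[
0=\sum_{l=p}^qd_l\sum_mH_{lm}d_m\ \ge\ \sum_{l,m=p}^qH_{lm}d_ld_m\ >\ 0,
\]
which is impossible. So every such run contains $j$ or $k+1$.

If $j=0$, there is exactly one run, and it contains $k+1$. If $j>0$, then $\sum_md_m=0$, so there are exactly two runs, of opposite signs, one at each end. In both cases all the sums $v_l=\sum_{m>l}d_m$ with $j\le l\le k$ are nonzero and have the sign of $d_{k+1}$.

The system \eqref{eq:tri} has one more unknown than equations, and no nonzero solution has $v_j=0$. Its solution space is therefore a line, spanned by a positive vector that depends continuously on the state. Normalizing this vector by the share of the block gives the corollary. \hfill$\Box$

\end{document}
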